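\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GB}{G_{\mathrm{Bethe}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{A Sharp Threshold for Belief Propagation and Approximate Counting on Graphs with Motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For two-spin antiferromagnets with pairwise interactions, inference becomes hard exactly when correlations stop decaying on a tree. No general threshold of this kind was known for higher order interactions. In this paper, we find the threshold for all soft Ising interactions with arbitrary external fields on graphs with motifs of large girth. It is determined by one eigenvalue of a single motif, and it can lie far beyond the correlation decay threshold. Below it, generalized belief propagation has a unique fixed point, whose error is exponentially small in the girth, and Gibbs sampling mixes in polynomial time. Above it, the Bethe free energy can have several global optima, and the free energy is NP-hard to approximate unless all interactions are attractive.
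\end{abstract}

\section{Introduction}

A Markov random field describes a distribution of many variables through interactions among small groups of them. When the variables are spins $X_i\in\{\pm1\}$, the general such distribution is an Ising model on a graph with motifs,
\begin{equation}\label{equ:Model}
P(x)=\frac1Z\exp\Big(\sum_i h_ix_i\Big)\prod_a f_a(x_{\partial a}).
\end{equation}
Here $h_i$ is an external field, the motif $a$ is a small group $\partial a$ of spins (an edge, a triangle, a clique, and so on), and the positive function $f_a$ collects the interactions of all orders inside it. The basic tasks are to sample from $P$, to find its marginals, and to estimate the \emph{partition function} $Z$.

Two methods dominate in practice. Gibbs sampling repeatedly resamples one spin given the others. It is correct in the long run, but the run may be exponentially long. Belief propagation (BP) passes messages between spins and motifs, and its fixed points are the stationary points of the Bethe free energy \cite{yedidia}. It is fast, but on a graph with loops there may be many fixed points, and the best one may be inaccurate.

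One would like to know, for given interactions and a given bound on the degree, whether these methods work, and whether any other method can work when they fail. We answer this question for graphs of large girth, where motifs may contain loops but are joined in a locally tree-like way.

\medskip
\noindent\textbf{Related work and our contribution}
\medskip

Yoon et al.\ \cite{yoon} formulated generalized BP for graphs with motifs. For pairwise ferromagnets, Dembo and Montanari \cite{dembo} proved that BP is asymptotically exact on locally tree-like graphs, and Koehler \cite{koehler} proved that it reaches the global Bethe optimum on every graph. Chen and Vasal \cite{chenvasal} took up the second question for ferromagnetic interactions on triangles, and their paper is our starting point. For general interactions, sufficient conditions for a unique fixed point come from contraction \cite{tatikonda,mooij} and from convexity \cite{heskes,watanabe}. Montanari and Ren \cite{montanariren} compute the free energy of pairwise models under a spectral condition on the couplings.

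A sharp computational threshold is known for pairwise two-spin antiferromagnets. It is the threshold for uniqueness of the Gibbs measure on the tree \cite{weitz,sly,lly,slysun}. On graphs of large girth, decay of influences on trees gives rapid mixing for more general pairwise models \cite{clmm}. For higher order interactions the picture has been incomplete. Hardness is known for large enough degrees \cite{gg}. However, algorithms can succeed where strong spatial mixing fails \cite{bggs}, and the trees on which uniqueness fails need not be local limits of finite hyper-graphs \cite{syz}.

We show that the threshold is spectral. Let $\alpha$ be the largest eigenvalue of the correlation matrix of one isolated motif, minus one, maximized over external fields and over the allowed motifs. Suppose that each spin lies in at most $\Delta$ motifs.
\begin{itemize}
\item If $(\Delta-1)\alpha<1$, then BP has a unique fixed point, which is the global Bethe optimum. If also the fields are bounded and the girth exceeds a constant, then Gibbs sampling has the optimal order of relaxation time and $Z$ has a fully polynomial randomized approximation scheme (FPRAS). The error of BP per spin is exponentially small in the girth (Theorems~\ref{thm:Landscape} and~\ref{thm:Below}).
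\item If $(\Delta-1)\alpha>1$, then there are graphs of every girth with several global Bethe optima. Unless all motifs are attractive, it is NP-hard to approximate $\log Z$ within a small constant times the number of spins, whatever girth is imposed (Theorems~\ref{thm:Landscape} and~\ref{thm:Above}).
\end{itemize}
The motifs may have any bounded size and need no symmetry. The first case contains models with several Gibbs measures on trees, so it cannot be proved by correlation decay on trees. Our main new step is a bootstrap. A Poincar\'e inequality with any constant implies, at large enough girth, a bound on the covariance matrix that does not depend on that constant (Lemma~\ref{lem:Bootstrap}).

We do not settle the complexity on graphs of small girth, exactly at the threshold, or for attractive motifs above it. In the last case a subexponential algorithm is known \cite{liuyin}.

\section{Ising Models on Graphs with Motifs}

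A \emph{motif function} of arity $r$ is a function $f:\{\pm1\}^r\to(0,\infty)$. Equivalently, $\log f(x)=\sum_SJ_S\prod_{j\in S}x_j$ with arbitrary real couplings $J_S$. In the model (\ref{equ:Model}) there are $n$ spins, each $\partial a$ is a tuple of distinct spins, and each $f_a$ is a motif function. The \emph{hyper-degree} $q_i$ is the number of motifs containing $i$. Two spins are adjacent if they share a motif, and distances refer to this adjacency. A cycle of length $\ell\ge2$ consists of distinct spins $i_1,\dots,i_\ell$ and distinct motifs $a_1,\dots,a_\ell$ with $i_t,i_{t+1}\in\partial a_t$, indices taken modulo $\ell$. The \emph{girth} is the length of a shortest cycle.

Fix a finite family $\mathcal F$ of motif functions and an integer $\Delta\ge2$. We write $\mathcal M(\mathcal F,\Delta,h_{\max},g)$ for the set of models with all $f_a\in\mathcal F$, all $q_i\le\Delta$, all $|h_i|\le h_{\max}$, and girth at least $g$. In statements about algorithms, the fields are rational and the values of the functions in $\mathcal F$ are efficiently computable. Vector norms $|\cdot|$ are Euclidean, and $\|\cdot\|$ on matrices is the operator norm.

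For $\eta\in\R^r$, the \emph{tilt} $f^\eta$ is the distribution proportional to $f(x)e^{\eta\cdot x}$. Under it, $X_j$ has mean $\tanh(\eta_j+u^f_j(\eta))$, where
\begin{equation}
u^f_j(\eta)=\frac12\log\frac{\sum_{x:x_j=1}f(x)\exp(\sum_{l\ne j}\eta_lx_l)}{\sum_{x:x_j=-1}f(x)\exp(\sum_{l\ne j}\eta_lx_l)} .
\end{equation}
If $|\log f|\le J$, then $|u_j^f|\le J$. The equations of generalized BP are
\begin{equation}\label{equ:BP}
\eta_{i\to a}=h_i+\sum_{b\ni i,\ b\ne a}u_{b\to i},\qquad
u_{a\to i}=u_i^{f_a}\big((\eta_{j\to a})_{j\in\partial a}\big).
\end{equation}

\begin{definition}
The \emph{strength} of a motif function is
\[
\alpha(f)=\sup_{\eta\in\R^r}\lambda_{\max}\big(\Corr(f^\eta)\big)-1,
\]
where $\Corr(f^\eta)$ is the correlation matrix of $X_1,\dots,X_r$ under $f^\eta$. A constant has strength zero. We put $\alpha(\mathcal F)=\max_{f\in\mathcal F}\alpha(f)$. The function $f$ is \emph{attractive} if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$.
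\end{definition}

\begin{lemma}\label{lem:PSpin}
If $f(x)=\exp(Jx_1\cdots x_r)$ with $r\ge2$, then $\alpha(f)=\tanh|J|$.
\end{lemma}

\begin{proof}
Let $\theta=\tanh|J|$ and $a_l=|\tanh\eta_l|$. By continuity we may assume that all $a_l>0$. For $l\ne j$ we have $\Cov(X_j,X_l)=\Var(X_j)\,\partial u_j/\partial\eta_l$, so $\Corr-I$ is similar to the matrix $(\partial u_j/\partial\eta_l)$. Here $u_j=\tanh^{-1}(\tanh J\prod_{l\ne j}\tanh\eta_l)$. With $p=\prod_{l\neq j}a_l$,
\[
\sum_{l\ne j}\Big|\frac{\partial u_j}{\partial\eta_l}\Big|
=\frac{\theta p}{1-\theta^2p^2}\sum_{l\ne j}(a_l^{-1}-a_l)
\le\frac{\theta p}{1-\theta^2p^2}(p^{-1}-p)\le\theta ,
\]
because $\sinh$ is superadditive on $[0,\infty)$. Hence $\alpha(f)\le\theta$. The bound is approached when $\eta_1=\eta_2=0$ and the other fields tend to infinity.
\end{proof}

In general, the condition $(\Delta-1)\alpha<1$ does not imply uniqueness on trees. Take the star $f(x)=\exp(Jx_0\sum_{j=1}^\ell x_j)$ with $\theta=\tanh J>0$. Under any tilt, $v_j=\Corr(X_0,X_j)$ satisfies $|v_j|\le\theta$ by Lemma~\ref{lem:PSpin}, and $\Corr(X_j,X_l)=v_jv_l$ for distinct leaves. So $\alpha(f)\le\theta\sqrt\ell+\theta^2\ell$. For $\theta=1/(3(\Delta-1)\sqrt\ell)$ this gives $(\Delta-1)\alpha(f)\le4/9$. Now attach $\Delta-1$ stars by their centers to a root, then to each of their leaves, and so on. The result is the Ising model on the $(\Delta-1)\ell$-ary tree. At zero field its Gibbs measure is unique only if $(\Delta-1)\ell\theta\le1$, whereas $(\Delta-1)\ell\theta=\sqrt\ell/3$ is as large as we like.

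We will use two operations on motif functions. \emph{Pinning} fixes the values of some arguments. For $\rho\in[0,1]$, \emph{smoothing} replaces $f$ by $f_\rho(x)=\sum_yf(y)\prod_j\frac{1+\rho x_jy_j}{2}$. Both preserve a bound $|\log f|\le J$.

\begin{lemma}\label{lem:Closure}
Pinning does not increase the strength, and $\alpha(f_\rho)\le\rho^2\alpha(f)$.
\end{lemma}

\begin{proof}
A correlation matrix of a pinned function is a limit of principal submatrices of correlation matrices of $f$, as the fields on the pinned spins tend to $\pm\infty$.

For smoothing, let $(X,Y)$ have law proportional to $f(y)\prod_j(1+\rho x_jy_j)e^{\eta_jx_j}$. Then $X$ has law $(f_\rho)^\eta$, and the law of $Y$ is a tilt of $f$. Given $Y$, the $X_j$ are independent and the mean of $X_j$ is affine in $Y_j$. Thus $\Corr(X)-I=R(\Corr(Y)-I)R$, where $R=\diag(\Corr(X_j,Y_j))$. The law of $(X_j,Y_j)$ is a tilt of $1+\rho xy$, so $\|R\|\le\rho$ by Lemma~\ref{lem:PSpin}.
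\end{proof}

\section{Bethe Free Energy in Terms of Magnetizations}

Let $P_a$ and $P_i$ be locally consistent beliefs on the motifs and the spins, and let $m_i$ be the mean of $P_i$. With $H$ denoting entropy, the Bethe free energy is
\begin{equation}\label{equ:Bethe}
\GB=\sum_a\big(\E_{P_a}\log f_a+H(P_a)\big)+\sum_ih_im_i-\sum_i(q_i-1)H(P_i).
\end{equation}
We write $\GB^*$ for its maximum, and $\GB(m)$ for its maximum at given magnetizations $m$. By continuity of (\ref{equ:Bethe}), $\GB^*$ is the supremum of $\GB(m)$ over $(-1,1)^n$.

We recall three standard facts on exponential families \cite{wainwright}. The map sending $\eta$ to the mean of $f^\eta$ is a diffeomorphism from $\R^r$ onto $(-1,1)^r$, whose derivative is the covariance matrix of $f^\eta$. Among the distributions with a given mean in $(-1,1)^r$, the tilt with that mean is the unique maximizer of $\E\log f+H$. The gradient of this maximum with respect to the mean is $-\eta$.

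Let $\eta_a(m)$ be the field for which the tilt of $f_a$ has mean $m_{\partial a}$, and let $\Sigma_a(m)$ be the covariance matrix of this tilt. Define
\begin{equation}
\Psi_i(m)=\sum_{a\ni i}\eta_{a,i}(m)-(q_i-1)\tanh^{-1}m_i .
\end{equation}

\begin{lemma}\label{lem:Hessian}
We have $\nabla\GB(m)=h-\Psi(m)$. The fixed points of BP correspond bijectively to the solutions of $\Psi(m)=h$, through $m_i=\tanh(h_i+\sum_au_{a\to i})$. If all $\alpha(f_a)\le\alpha$ and all $q_i\le\Delta$, where $(\Delta-1)\alpha<1$, then
\begin{equation}\label{equ:Concave}
\nabla\Psi(m)\succeq\varepsilon_0I,\qquad\varepsilon_0=\frac{1-(\Delta-1)\alpha}{1+\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
The gradient formula follows from the facts above. At a fixed point, $\eta_{i\to a}+u_{a\to i}=\tanh^{-1}m_i$ for all $a\ni i$. Hence $\eta_{i\to a}=\eta_{a,i}(m)$, and summing the first equation of (\ref{equ:BP}) over $a\ni i$ gives $\Psi_i(m)=h_i$. Conversely, if $\Psi(m)=h$, then $\eta_{i\to a}=\eta_{a,i}(m)$ and $u_{a\to i}=\tanh^{-1}m_i-\eta_{i\to a}$ solve (\ref{equ:BP}).

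Padding matrices with zeros, we have
\[
\nabla\Psi(m)=\sum_a\Sigma_a(m)^{-1}-\diag\Big(\frac{q_i-1}{1-m_i^2}\Big).
\]
By definition of the strength, $\Sigma_a(m)\preceq(1+\alpha)\diag(1-m_i^2)_{i\in\partial a}$. Inverting, we see that $\nabla\Psi(m)$ dominates the diagonal matrix with entries $(\frac{q_i}{1+\alpha}-q_i+1)/(1-m_i^2)\ge\varepsilon_0$.
\end{proof}

Sharing the entropy of each spin among its motifs is the device used by Heskes \cite{heskes}. Watanabe and Fukumizu \cite{watanabe} expressed the Bethe Hessian through correlation matrices.

For the results below the threshold, fix $k\geq 2$, $J$, $h_{\max}\ge1$, and $\alpha$ with $(\Delta-1)\alpha<1$. Let $\mathcal C$ be the class of all models with arities at most $k$ and
\[
|\log f_a|\le J,\qquad\alpha(f_a)\le\alpha,\qquad q_i\le\Delta,\qquad|h_i|\le h_{\max}.
\]
This class is closed under pinning spins, smoothing and deleting motifs, and none of these operations lowers the girth. Constants may depend on $k,J,h_{\max},\alpha,\Delta$, but not on the model. The true magnetizations and those of any BP fixed point lie in the box
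\[
\mathcal B=\{m:|m_i|\le\tanh(h_{\max}+\Delta J)\text{ for all }i\}.
\]
On $\mathcal B$ the fields $\eta_a(m)$ are bounded, since $|\eta_{a,i}(m)-\tanh^{-1}m_i|\le J$. So all probabilities in the corresponding tilts are bounded below. It follows that $\|\nabla\Psi\|$ is at most a constant $L$ on $\mathcal B$. It also follows that $\eta_a$, $\Psi_i$ and the entries of $\nabla\Psi$ are uniformly Lipschitz functions of the boundedly many coordinates on which they depend.

\section{Optimization Landscape}

Above the threshold, we use graphs built from one motif function $f$ of arity $r$. Call a model \emph{regular with parameter $b\in\R^r$} if its spins form $r$ classes, each motif carries $f$ and takes its $j$-th spin from class $j$, every hyper-degree is $\Delta$, and the field on class $j$ is $\Delta b_j$. Put $\gamma=1-1/\Delta$. On a regular model, (\ref{equ:Bethe}) becomes $\sum_a\Phi_b(P_a)$, where
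\begin{equation}
\Phi_b(\mu)=\E_\mu[\log f(X)+b\cdot X]+H(\mu)-\gamma\sum_{j=1}^rH(\mu_j)
\end{equation}
and $\mu_j$ is the $j$-th marginal of $\mu$. Let $\varphi(b)=\max_\mu\Phi_b(\mu)$.

\begin{lemma}\label{lem:Phases}
Suppose $(\Delta-1)\alpha(f)>1$. There are $b^*$ and $m^\circ$ such that the set $\mathcal O$ of means of maximizers of $\Phi_{b^*}$ has the following properties.
\begin{enumerate}
\item[(a)] $\mathcal O$ is a compact subset of $(-1,1)^r$, and $m^\circ\in\conv(\mathcal O)\setminus\mathcal O$.
\item[(b)] Two distinct maximizers have means that differ in at least two coordinates.
\item[(c)] The maximizer with mean $m\in\mathcal O$ is
\begin{equation}\label{equ:Phase}
\mu^{m}(x)=w(m)f(x)\prod_j\frac{1+\nu_j(m)x_j}{2},\qquad
\nu_j(m)=\tanh(b_j^*+\gamma\tanh^{-1}m_j),
\end{equation}
where $w$ is positive and continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a tilt of $f$ whose correlation matrix has an eigenvalue larger than $\Delta/(\Delta-1)=1/\gamma$. Let $m^\circ$ be its mean and $\Sigma$ its covariance matrix. The convex function $\varphi(b)-b\cdot m^\circ$ is coercive, since $\varphi(b)\ge\sum_j|b_j|+\min\log f$. Let $b^*$ minimize it. Then $m^\circ\in\partial\varphi(b^*)=\conv(\mathcal O)$. The maximum of $\Phi_{b^*}$ at a given mean has Hessian $-\Sigma^{-1}+\gamma\diag(\Sigma_{jj}^{-1})$ at $m^\circ$. This matrix has a positive eigenvalue, so $m^\circ\notin\mathcal O$.

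Every maximizer has full support. Otherwise there are $x$ in the support and $x'$ outside it that differ in one coordinate only. Moving mass $t$ from $x$ to $x'$ changes only one marginal, and it increases $\Phi_{b^*}$ by at least $(1-\gamma)t\log(1/t)-O(t)$. The set of maximizers is compact, so (a) follows. The first-order condition gives $\mu(x)\propto f(x)e^{b^*\cdot x}\prod_j\mu_j(x_j)^\gamma$, which is (c).

Finally, fix all marginals except the $j$-th. Then $\Phi_{b^*}$ is an affine function plus $(1-\gamma)H(X)+\gamma H(X\mid X_j)$. This is strictly concave, which proves (b).
\end{proof}

\begin{theorem}\label{thm:Landscape}
If $(\Delta-1)\alpha(\mathcal F)<1$, then on every graph with motifs from $\mathcal F$ and hyper-degrees at most $\Delta$, with any fields, BP has a unique fixed point. Its magnetizations $m^*$ maximize the Bethe free energy. For fields bounded by $h_{\max}$, the local iteration
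\begin{equation}\label{equ:Iteration}
m^{(t+1)}=\mathrm{Proj}_{\mathcal B}\big(m^{(t)}+L^{-1}(h-\Psi(m^{(t)}))\big)
\end{equation}
satisfies $|m^{(t)}-m^*|\le2\sqrt n\,(1-\varepsilon_0/L)^t$ from every start in $\mathcal B$.

If $(\Delta-1)\alpha(\mathcal F)>1$, there is an $h_{\max}$ such that for every $g$, some model in $\mathcal M(\mathcal F,\Delta,h_{\max},g)$ has two distinct BP fixed points that both maximize the Bethe free energy.
\end{theorem}

\begin{proof}
The BP update maps the cube $\{|u_{a\to i}|\le J\}$ to itself, so it has a fixed point by Brouwer's theorem. By Lemma~\ref{lem:Hessian}, $\GB(m)$ is strictly concave. Hence this fixed point is unique and is the global maximum. Since $\varepsilon_0I\preceq\nabla\Psi\preceq LI$ on $\mathcal B$, the map (\ref{equ:Iteration}) is a contraction with factor $1-\varepsilon_0/L$, and it fixes $m^*$.

For the second part, apply Lemma~\ref{lem:Phases} to a function of maximal strength. Regular models of arbitrarily large girth exist: take finite covers of the one with $r$ spins and $\Delta$ motifs. With parameter $b^*$, the beliefs $P_a=\mu^m$ maximize every term of $\sum_a\Phi_{b^*}(P_a)$, for each $m\in\mathcal O$. By (a), $\mathcal O$ has at least two points and lies in the open cube, so these maximizers give distinct fixed points.
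\end{proof}

\section{Sampling and Accuracy Below the Threshold}

We now pass from the Bethe free energy to the true distribution. All models in this section belong to $\mathcal C$. Let $D=\Delta(k-1)$, which bounds the number of neighbors of a spin, and let $\chi=D+1$. Let $E_i$ be the conditional expectation given all spins except $i$. It is an orthogonal projection in $L^2(P)$. A model satisfies the \emph{Poincar\'e inequality} with constant $K$ if
\begin{equation}\label{equ:Poincare}
\Var F\le K\sum_i\|F-E_iF\|_2^2\qquad\text{for all }F.
\end{equation}
We use two elementary facts. First, the inequality tensorizes over product measures. Second, if the ratio of two distributions lies in $[e^{-b},e^{b}]$, then their best constants differ by a factor of at most $e^{2b}$. This \emph{comparison} holds because each variance in (\ref{equ:Poincare}) is the minimum of $\E(F-F')^2$ over a fixed class of functions $F'$.

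The first lemma is a form of the spectral independence method \cite{alo,clv,cheneldan}. We include the short proof.

\begin{lemma}\label{lem:Poincare}
Suppose that a model and all its pinnings have covariance matrices of norm at most $C_0$. Then (\ref{equ:Poincare}) holds with a constant that depends only on $C_0$ and the class $\mathcal C$.
\end{lemma}

\begin{proof}
Under any pinning, each free spin has variance at least a constant $v_0>0$. Therefore
\[
\sum_i\Var(\E[F\mid X_i])=\sum_i\frac{\Cov(F,X_i)^2}{\Var X_i}\le\frac{C_0}{v_0}\Var F,
\]
where the sums run over the free spins. Reveal each spin at an independent exponential time of rate one, and let $V(t)$ be the expected conditional variance of $F$ at time $t$. The display gives $V'\ge-(C_0/v_0)V$. So if $S$ contains each spin independently with probability $p$, then
\[
\Var F\le p^{-C_0/v_0}\,\E\Var(F\mid X_{S^c}).
\]
Given $X_{S^c}$, the connected components of $S$ are independent. By comparison with a product measure, a component of size $s$ has Poincar\'e constant at most $e^{Cs}$. Writing $S_i$ for the component of $i$, we get
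\[
\E\Var(F\mid X_{S^c})\le\sum_i\E\big[\one_{i\in S}\,e^{C|S_i|}\big]\,\|F-E_iF\|_2^2 .
\]
At most $(eD)^s$ connected sets of size $s$ contain $i$. So the expectation on the right is at most $\sum_{s\ge1}(e^{C+1}Dp)^s$, which is at most $1$ for a small constant $p$.
\end{proof}

Color the spins properly with $\chi$ colors, and number them one color after another. Let $Q=E_n\cdots E_1$ be one sweep of Gibbs sampling. Part (a) of the next lemma is the detectability lemma, with the proof of Anshu, Arad and Vidick \cite{aav}.

\begin{lemma}\label{lem:Sweep}
Assume (\ref{equ:Poincare}), and let $\kappa^2=KD^2/(1+KD^2)$.
\begin{enumerate}
\item[(a)] $\Var(QF)\le\kappa^2\Var F$ for all $F$.
\item[(b)] Suppose $F$ depends only on the spins in $U$. Then $Q^TF$ depends only on the spins and fields within distance $\chi T$ of $U$. If $F'$ depends on none of these spins, then $\E[F'\,Q^TF]=\E[F'F]$, and so $|\Cov(F',F)|\le\kappa^T\sqrt{\Var F'\Var F}$.
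\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\E F=0$, $F_l=E_l\cdots E_1F$ and $d_l=\|F_l-F_{l-1}\|_2$. Then $\sum_ld_l^2=\|F\|_2^2-\|QF\|_2^2$. The quantity $\|(I-E_i)F_l\|_2$ vanishes at $l=i$. At a later step $l$ that is not adjacent to $i$, it cannot grow, because $E_l$ commutes with $E_i$. At an adjacent step it grows by at most $d_l$. Hence $\|(I-E_i)QF\|_2^2\le D\sum_{l\sim i}d_l^2$. Summing over $i$ and using (\ref{equ:Poincare}) gives $\|QF\|_2^2\le KD^2(\|F\|_2^2-\|QF\|_2^2)$.

(b) The projection $E_i$ fixes every function that does not depend on $x_i$. Otherwise it adds dependence only on $h_i$ and on the neighbors of $i$. So each color extends the range of dependence by at most one. Thus $Q^TF$ is obtained from $F$ by projections $E_i$ with $i$ within distance $\chi T$ of $U$. These are self-adjoint and fix $F'$. The covariance bound follows from (a), since $Q$ preserves means.
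\end{proof}

Call a graph with motifs \emph{$K$-stable} if (\ref{equ:Poincare}) holds with constant $K$ for all $h\in[-h_{\max},h_{\max}]^n$, both for the graph itself and after deleting any set of at most $\Delta$ motifs. Let $m(h)$ and $\Sigma(h)$ be the true mean and covariance matrix of $X$, so that $\nabla m=\Sigma$. The \emph{residual}
\begin{equation}
e(h)=\Psi(m(h))-h
\end{equation}
measures how far the true magnetizations are from solving the BP equations.

\begin{lemma}\label{lem:Residual}
For each $K$ there are $C,c>0$ such that the following holds on every $K$-stable graph of girth at least $g\ge3$, for all $h\in[-h_{\max},h_{\max}]^n$. Every $|e_i(h)|$ is at most $Ce^{-cg}$. The true marginal on each motif $a$ is within $Ce^{-cg}$ of the tilt of $f_a$ by $\eta_a(m(h))$.
\end{lemma}

\begin{proof}
Delete the motifs that contain $i$. Then $i$ is isolated, and its former neighbors are at mutual distance at least $g-2$. Apply Lemma~\ref{lem:Sweep}(b) to one neighbor at a time. It shows that their joint law is within $O(e^{-cg})$ of a product measure, whose fields are at most $h_{\max}+(\Delta-1)J$ in absolute value.

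Restoring the motifs multiplies the law by a function that is bounded above and below. So the true law of $i$ and its neighbors is within $O(e^{-cg})$ of a model that consists of these motifs alone, with field $h_i$ at $i$ and the above fields at the neighbors. The motifs meet only at $i$, so this model is a tree and BP is exact on it. Its magnetizations $\tilde m$ therefore satisfy $\Psi_i(\tilde m)=h_i$, and its marginal on $a$ is the tilt by $\eta_a(\tilde m)$. The coordinates of $\tilde m$ obey the bounds that define $\mathcal B$. Both claims follow because $\Psi_i$ and $\eta_a$ are Lipschitz there.
\end{proof}

The derivative of the residual is $\nabla\Psi\cdot\Sigma-I$. We want to show that it has small operator norm, although we only know that the entries of the residual are small. For this we will approximate the derivative by a sparse matrix and test that matrix on sets. The next lemma is a variant of the converse to the expander mixing lemma of Bilu and Linial \cite{bilu}.

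\begin{lemma}\label{lem:Matrix}
Suppose that all absolute row and column sums of a square matrix $A$ are at most $\Gamma$, and that
\[
|\one_U^\top A\one_S|\le\beta\sqrt{|U||S|}+\omega(|U|+|S|)\qquad\text{for all sets }U,S.
\]
Then $\|A\|\le2(\beta\log W+\omega W+\Gamma/W)$ for every $W\ge1$.
\end{lemma}

\begin{proof}
Let $y,z$ be nonnegative unit vectors, $U_s=\{i:y_i>s\}$ and $S_t=\{i:z_i>t\}$. Then
\[
y^\top Az=\int_0^\infty\!\!\int_0^\infty\one_{U_s}^\top A\one_{S_t}\,ds\,dt,\qquad
\int_0^\infty s|U_s|\,ds=\int_0^\infty t|S_t|\,dt=\frac12 .
\]
On $s>Wt$ we bound the integrand by $\Gamma|U_s|$, and on $t>Ws$ by $\Gamma|S_t|$. These two regions contribute at most $\Gamma/W$. On the remaining region we use the hypothesis. The $\omega$ term contributes at most $\omega W$. With $s=vt$, the Cauchy--Schwarz inequality bounds the $\beta$ term by
\[
\beta\int_{1/W}^W\int_0^\infty t\sqrt{|U_{vt}||S_t|}\,dt\,dv\le\beta\int_{1/W}^W\frac{dv}{2v}=\beta\log W .
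\]
Splitting general unit vectors into positive and negative parts costs a factor of $2$.
\end{proof}

\begin{lemma}\label{lem:Bootstrap}
For every $K$ there is a $g(K)$ such that on every $K$-stable graph of girth at least $g(K)$,
\[
\|\Sigma(h)\|\le2/\varepsilon_0\qquad\text{for all }h\in[-h_{\max},h_{\max}]^n.
\]
\end{lemma}

\begin{proof}
We have $\Sigma=(\nabla\Psi)^{-1}(I+\nabla e)$. By (\ref{equ:Concave}), it is enough to show that $\|\nabla e(h)\|\le1$. In this proof, constants may also depend on $K$. Fix an integer $T\ge1$, to be chosen below. Every ball of radius $\chi T+2$ has at most $N_T=\chi^{\chi T+2}$ spins.

\emph{Step 1: a sparse approximation.} Define
\[
\widetilde\Sigma_{ij}(h)=\E\big[X_i(X_j-Q^TX_j)\big],\qquad A(h)=\nabla\Psi(m(h))\,\widetilde\Sigma(h)-I .
\]
By Lemma~\ref{lem:Sweep}(b), $\widetilde\Sigma_{ij}=0$ when $i$ and $j$ are more than $\chi T$ apart. So $A_{ij}=0$ at distances above $\chi T+1$. The entries of $A$ are bounded independently of $T$. Hence its absolute row and column sums are at most $\Gamma=CN_T$, where we take $C\ge1$.

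For vectors $y,z$, we have $y^\top(\Sigma-\widetilde\Sigma)z=\Cov(y\cdot X,Q^T(z\cdot X))$. Also $\Var(z\cdot X)\le K|z|^2$ by (\ref{equ:Poincare}). Lemma~\ref{lem:Sweep}(a) now gives
\begin{equation}\label{equ:Sparse}
\|\nabla e(h)-A(h)\|\le\beta:=LK\kappa^T .
\end{equation}

\emph{Step 2: continuity.} We claim that, in the Frobenius norm,
\begin{equation}\label{equ:Lipschitz}
\|A(h)-A(h')\|_{\mathrm F}\le C_T|h-h'|,
\end{equation}
where $C_T$ depends on $T$ but not on the graph or its girth. Column $j$ of $A$ is a function of the fields in the ball of radius $\chi T+2$ around $j$ and of the marginal law of that ball. This function is Lipschitz, with a constant depending on $T$. Each field belongs to at most $N_T$ balls, and each ball has at most $2^{N_T}$ configurations. So it suffices to take one event $F_j$ in each ball and to show that $h\mapsto(P(F_j))_j$ is Lipschitz in the Euclidean norm.

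By (\ref{equ:Poincare}), $\Var(\sum_jy_j\one_{F_j})\le KN_T^2|y|^2$. The derivative of $\sum_jy_jP(F_j)$ in direction $z$ is $\Cov(\sum_jy_j\one_{F_j},z\cdot X)$, which is at most $KN_T|y||z|$ in absolute value. This proves (\ref{equ:Lipschitz}).

\emph{Step 3: testing on sets.} Let $\delta$ be the bound on $|e_i|$ from Lemma~\ref{lem:Residual}. For large girth, $\delta\le1$. Let $U$ be any set of spins, and suppose first that $h_i\le0$ for all $i\in S$. Then $h+t\one_S$ is an allowed field for $0\le t\le\sqrt\delta$, and
\[
\Big|\int_0^{\sqrt\delta}\one_U^\top\nabla e(h+t\one_S)\one_S\,dt\Big|
=\big|\one_U^\top\big(e(h+\sqrt\delta\,\one_S)-e(h)\big)\big|\le2\delta|U| .
\]
By (\ref{equ:Sparse}), replacing $\nabla e$ with $A$ changes the integrand by at most $\beta\sqrt{|U||S|}$. In the columns indexed by $S$, the matrix $A(h+t\one_S)-A(h)$ has at most $N_T|S|$ nonzero entries. So by (\ref{equ:Lipschitz}) and the Cauchy--Schwarz inequality, replacing $A(h+t\one_S)$ with $A(h)$ changes the integrand by at most $C_T\sqrt{N_T\delta}\,|S|$. Therefore
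\[
|\one_U^\top A(h)\one_S|\le\beta\sqrt{|U||S|}+\sqrt\delta\,\big(2|U|+C_T\sqrt{N_T}\,|S|\big).
\]
If $h_i>0$ for all $i\in S$, we use $h-t\one_S$ and obtain the same bound. A general $S$ splits into two such sets. So the hypothesis of Lemma~\ref{lem:Matrix} holds with $2\beta$ in place of $\beta$ and with $\omega=\sqrt\delta\,(4+C_T\sqrt{N_T})$.

\emph{Step 4: choice of constants.} With $W=16\Gamma$, we obtain
\[
\|\nabla e(h)\|\le\beta+4\beta\log W+2\omega W+\tfrac18 .
\]
Here $\log W=O(T)$, while $\beta$ decays exponentially in $T$. Choose $T$ so that the first two terms sum to at most $1/4$. Then choose the girth so large that $2\omega W\le1/4$.
\end{proof}

The bound in Lemma~\ref{lem:Bootstrap} does not depend on $K$. This closes an induction and gives the first half of our main result.

\begin{theorem}\label{thm:Below}
Suppose $(\Delta-1)\alpha(\mathcal F)<1$. For every $h_{\max}$ there are $g_0,C,c>0$ such that the following hold for all $g\ge g_0$ and all models in $\mathcal M(\mathcal F,\Delta,h_{\max},g)$.
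\begin{enumerate}
\item[(a)] Gibbs sampling at uniformly random spins has spectral gap at least $c/n$, and there is an FPRAS for $Z$.
\item[(b)] The unique BP fixed point satisfies
\[
\frac1n\sum_i(\E X_i-m_i^*)^2\le Ce^{-cg},\qquad\frac1n\big|\log Z-\GB^*\big|\le Ce^{-cg}.
\]
\end{enumerate}
If $(\Delta-1)\alpha(\mathcal F)=1$, then $\frac1n|\log Z-\GB^*|$ still tends to zero as $g\to\infty$, uniformly over $\mathcal M(\mathcal F,\Delta,h_{\max},g)$.
\end{theorem}

\begin{proof}
We prove (a) and (b) for the whole class $\mathcal C$. Let $K_0\ge1$ be the constant of Lemma~\ref{lem:Poincare} for $C_0=2/\varepsilon_0$. For a model $P$, let $P'$ be the product of a uniform first spin and the law of the other spins given $X_1=1$. There is a constant $b$ such that $P$, and each model obtained from it by deleting at most $\Delta$ motifs, has a ratio to $P'$ in $[e^{-b},e^b]$. Put $K=e^{2b}K_0$ and $g_0=\max(3,g(K))$.

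We claim that every graph in $\mathcal C$ of girth at least $g_0$ is $K$-stable and has $\|\Sigma(h)\|\le C_0$ for all allowed $h$. We use induction on $n$, the case $n=0$ being trivial. Fix an allowed $h$. The model pinned at $X_1=1$ and all its further pinnings satisfy the covariance bound by induction. By Lemma~\ref{lem:Poincare} and tensorization, $P'$ satisfies (\ref{equ:Poincare}) with constant $K_0$. This holds for every allowed $h$, so the graph is $K$-stable by comparison. Lemma~\ref{lem:Bootstrap} then gives the covariance bound.

(a) The Poincar\'e inequality says that the spectral gap is at least $1/(Kn)$. Every configuration has probability $e^{-O(n)}$, so the mixing time is $O(n^2)$. The same holds under every pinning. The partition function is the weight of the all-ones configuration divided by $\prod_iP(X_i=1\mid X_1=\dots=X_{i-1}=1)$. Each factor is bounded below and can be estimated by sampling. This gives an FPRAS, as in \cite{jvv}.

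(b) We have $\Psi(m(h))-\Psi(m^*)=e(h)$. By (\ref{equ:Concave}) and Lemma~\ref{lem:Residual}, $|m(h)-m^*|\le|e(h)|/\varepsilon_0=O(\sqrt n\,e^{-cg})$. This is the first bound. By the second claim of Lemma~\ref{lem:Residual}, the total variation distances between the true motif marginals and the optimal beliefs then sum to $O(ne^{-cg})$.

Now smooth every motif with the same parameter $\rho\in[0,1]$. The model stays in $\mathcal C$. At $\rho=0$ the spins are independent, so $\log Z=\GB^*$. The derivatives of $\log Z$ and of $\GB^*$ in $\rho$ both have the form $\sum_a\E[\partial_\rho\log(f_a)_\rho]$. For $\log Z$ the expectations use the true marginals. For $\GB^*$ they use the unique optimal beliefs, by the envelope theorem. The functions $\partial_\rho\log(f_a)_\rho$ are uniformly bounded, so the derivatives differ by $O(ne^{-cg})$. Integrating over $\rho$ gives the second bound.

At the threshold, smoothing with $\rho<1$ changes both $\log Z$ and $\GB^*$ by $O((1-\rho)n)$. By Lemma~\ref{lem:Closure}, the smoothed family is below the threshold. We let $g\to\infty$ and then $\rho\to1$.
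\end{proof}

\section{Hardness Above the Threshold}

We follow the plan of Sly \cite{sly} and Sly and Sun \cite{slysun}: a random graph with several phases serves as a gadget in a reduction from Max-Cut. Our second moment bound is an entropy form of the matrix norm argument of Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{gsv}. For a general motif we know neither the number of phases nor any symmetry among them, so we arrange the reduction to need neither.

Fix $f\in\mathcal F$ with $(\Delta-1)\alpha(f)>1$, and keep the notation of Lemma~\ref{lem:Phases}. For a random pair $(X,Y)$ in $\{\pm1\}^r\times\{\pm1\}^r$, put
\[
\Phi_b^{(2)}=\E\big[\log f(X)+\log f(Y)+b\cdot(X+Y)\big]+H(X,Y)-\gamma\sum_jH(X_j,Y_j).
\]

\begin{lemma}\label{lem:Pair}
For every $b$ we have $\Phi_b^{(2)}\le2\varphi(b)$. At $b=b^*$, equality holds only for the laws $\mu^m\otimes\mu^{m'}$ with $m,m'\in\mathcal O$.
\end{lemma}

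\begin{proof}
Let $\mu$ be the law of $X$, and let $\lambda_x$ be the law of $Y$ given $X=x$. The chain rule gives
\[
\Phi_b^{(2)}=\Phi_b(\mu)+\sum_x\mu(x)\Phi_b(\lambda_x)-\gamma\sum_jI(Y_j;X\mid X_j)\le2\varphi(b).
\]
Suppose equality holds at $b^*$. Then $\mu$ is a maximizer, so it has full support. Every $\lambda_x$ is also a maximizer, and its $j$-th mean depends only on $x_j$. If $x$ and $x'$ differ in one coordinate, the means of $\lambda_x$ and $\lambda_{x'}$ differ in at most one coordinate. By Lemma~\ref{lem:Phases}(b), $\lambda_x=\lambda_{x'}$. So $Y$ is independent of $X$.
\end{proof}

\begin{lemma}\label{lem:Gadget}
There is a probability measure $\pi$ on $\mathcal O$ with mean $m^\circ$ and with the following property. For all $j\le r$, $s\in\R^r$ and integers $T,g\geq1$, some model in $\mathcal M(\{f\},\Delta,\Delta\max_l|b_l^*|+1,g)$ has $T$ spins of hyper-degree less than $\Delta$ whose joint law is pointwise within a factor of $2$ of the distribution proportional to
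\begin{equation}\label{equ:Gadget}
\int e^{T(\log w(m)+s\cdot m)}\prod_{t=1}^T\frac{1+\nu_j(m)y_t}{2}\,\pi(dm).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: random regular models.} Take $M$ spins in each class and $N=\Delta M$ motifs. Independently for each class, assign the motifs to its spins by a uniformly random $\Delta$-to-one map. For a configuration $x$, let $L_x$ be the empirical law of the $N$ tuples $x_{\partial a}$. Define $L_{x,x'}$ for pairs of configurations in the same way.

If $N\mu$ and all $M\mu_l$ are integer vectors, the expected number of $x$ with $L_x=\mu$ is
\[
\binom N{N\mu}\prod_{l=1}^r\binom M{M\mu_l}\binom N{N\mu_l}^{-1},
\]
and otherwise it is zero. With parameter $b$, the expected total weight of these configurations is thus $\exp(N\Phi_b(\mu)+O(\log N))$. The same count applies to pairs, with $\Phi_b^{(2)}$ in place of $\Phi_b$. There are polynomially many empirical laws, and they become dense as $N\to\infty$. By Lemma~\ref{lem:Pair},
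\[
\E Z=e^{N\varphi(b)+o(N)},\qquad\E Z^2\le e^{2N\varphi(b)+o(N)}.
\]
By the Paley--Zygmund inequality, $Z\ge\frac12\E Z$ with probability at least $e^{-o(N)}$. Exchanging two values of one assignment map changes $\log Z$ by $O(1)$. So by Azuma's inequality, $\log Z$ deviates from its mean by $\epsilon N$ with probability $e^{-\Omega(\epsilon^2N)}$. Together with $\E\log Z\le\log\E Z$, these facts give $N^{-1}\log Z\to\varphi(b)$ in probability. The convergence is locally uniform in $b$, since these functions are uniformly Lipschitz.

By Markov's inequality, with probability tending to one, the pairs of each empirical law have total weight at most $\exp(N\Phi^{(2)}_{b^*}+o(N))$ at parameter $b^*$. Also, the expected number of cycles of each fixed length is bounded. Fix a sequence of outcomes with the above properties and with $o(N)$ cycles of each fixed length. Delete $o(N)$ motifs so that the girth tends to infinity. We continue to compute $L_x$ from all $N$ tuples.

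The deletion changes all weights by a factor $e^{o(N)}$, and so does a change of $o(1)$ in the parameter. Let $X,X'$ be independent samples from the model. By Lemma~\ref{lem:Pair}, along every sequence of parameters tending to $b^*$,
\begin{equation}\label{equ:Overlap}
\text{the distance from }L_{X,X'}\text{ to }\{\mu^m\otimes\mu^{m'}:m,m'\in\mathcal O\}\text{ tends to }0\text{ in probability}.
\end{equation}

\emph{Step 2: balancing the phases.} Let $b_N$ minimize the strongly convex function
\[
N^{-1}\log Z(b)-b\cdot m^\circ+|b-b^*|^2 .
\]
Since $m^\circ\in\partial\varphi(b^*)$, the limit of these functions is minimized at $b^*$. So $b_N\to b^*$. Let $\bar m(x)$ be the mean of $L_x$. The gradient of $N^{-1}\log Z$ is $\E\bar m(X)$, which at $b_N$ equals $m^\circ-2(b_N-b^*)$. Pass to a subsequence along which the law of $\bar m(X)$ at $b_N$ converges, and call the limit $\pi$. It has mean $m^\circ$, and it is supported on $\mathcal O$ by (\ref{equ:Overlap}). From now on use the parameter $b_N+Ts/N$. Then the law of $\bar m(X)$ converges to $\pi'(dm)\propto e^{Ts\cdot m}\pi(dm)$.

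\emph{Step 3: opening terminals.} Choose $a_1,\dots,a_T$ independently and uniformly from the $N$ motifs. For fixed $z_1,\dots,z_T\in\{\pm1\}^r$, let $p$ be the probability in the model that $X_{\partial a_t}=z_t$ for all $t$. Averaging over the choice of motifs and using (\ref{equ:Overlap}),
\begin{align*}
\E p&=\E\prod_tL_X(z_t)\longrightarrow\int\prod_t\mu^m(z_t)\,\pi'(dm),\\
\E p^2&=\E\prod_tL_{X,X'}(z_t,z_t)=\E\prod_tL_X(z_t)L_{X'}(z_t)+o(1)=(\E p)^2+o(1).
\end{align*}
So $p$ converges in probability to the positive integral in the first line. With probability tending to one, the chosen motifs are disjoint and have not been deleted. Delete them now. This divides the weight of $(z_1,\dots,z_T)$ by $\prod_tf(z_t)$. By (\ref{equ:Phase}), the law of their $j$-th spins converges to the distribution (\ref{equ:Gadget}). It remains to take $N$ large.
\end{proof}

We call the model of Lemma~\ref{lem:Gadget} a \emph{gadget} and its $T$ special spins \emph{terminals}. We can now prove the second half of our main result.

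\begin{theorem}\label{thm:Above}
Suppose that $(\Delta-1)\alpha(\mathcal F)>1$ and that some function in $\mathcal F$ is not attractive. Then there is an $h_{\max}$ with the following property. For every $g$ there is an $\epsilon>0$ such that it is NP-hard to approximate $\log Z$ within $\epsilon n$ on $\mathcal M(\mathcal F,\Delta,h_{\max},g)$.
\end{theorem}

\begin{proof}
We reduce from Max-Cut on cubic graphs. There is an $\epsilon_1>0$ such that it is NP-hard to approximate the maximum cut $\mathrm{MC}$ of a cubic graph on $n_0$ vertices within $\epsilon_1n_0$ \cite{alimonti}.

\emph{Step 1: weak repulsive links.} A function that is not attractive violates the defining inequality on some two-dimensional face of the cube. Put large fixed fields on the other spins of this motif, pointing toward that face, and sum those spins out. The result is proportional to $e^{cy+c'y'}(1-\tau_0yy')$ for some $\tau_0\in(0,1)$. Fields on $y$ and $y'$ cancel the exponential factor. For odd $\ell$, a chain of $\ell$ copies has weight proportional to $1-\tau yy'$ on its ends, where $\tau=\tau_0^\ell$. We call this chain a \emph{link}. Its ends have hyper-degree one, its other spins have hyper-degree at most two, and its fields are bounded independently of $\ell$.

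\emph{Step 2: a tie between phases.} Let $\mathcal S$ be the support of $\pi$. Over $s$ in the linear span of $\mathcal S-m^\circ$, minimize the convex function
\[
\max_{m\in\mathcal S}\big[\log w(m)+s\cdot(m-m^\circ)\big].
\]
It is coercive on this span, because $\pi$ has mean $m^\circ$. At a minimizer $s$, the point $m^\circ$ lies in the convex hull of the set $\mathcal S^*$ where the maximum is attained. Since $m^\circ\notin\mathcal O$, the set $\mathcal S^*$ contains two points that differ in some coordinate $j$. By (\ref{equ:Phase}), $\nu=\nu_j$ is not constant on $\mathcal S^*$. Write its extreme values there as $\bar\nu\pm\sigma$, with $\sigma>0$. Let $B(m)$ be $\log w(m)+s\cdot m$ minus its maximum over $\mathcal S$. Then $B\le0$ on $\mathcal S$, with equality exactly on $\mathcal S^*$.

\emph{Step 3: the reduction.} Take an odd $\ell\ge g$ and a multiple $T$ of $3$. Replace each vertex of the cubic graph by a copy of the gadget for $j,s,T,g$. For each edge, join the two gadgets by $T/3$ links, so that every terminal is the end of exactly one link. Add the field $\tanh^{-1}(\tau\bar\nu)$ to each terminal. All hyper-degrees are at most $\Delta$. A cycle that leaves a gadget passes through a whole link, so the girth is at least $g$. The fields are bounded independently of $g$, $\ell$ and $T$.

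For independent spins $y,y'$ with means $\nu,\nu'$, put
\begin{align*}
U(\nu,\nu')&=\log\E\big[(1-\tau yy')(1+\tau\bar\nu y)(1+\tau\bar\nu y')\big]-\tau\bar\nu^2\\
&=-\tau(\nu-\bar\nu)(\nu'-\bar\nu)+O(\tau^2).
\end{align*}
Assign a phase $m^v\in\mathcal S$ to each vertex $v$ of the cubic graph, and let
\[
\mathcal W=\sum_vB(m^v)+\frac13\sum_{\text{edges }uv}U\big(\nu(m^u),\nu(m^v)\big).
\]
Summing over all spins and using Lemma~\ref{lem:Gadget}, we obtain
\[
\Big|\log Z-c_0n_0-\log\int e^{T\mathcal W}\prod_v\pi(dm^v)\Big|\le n_0\log2,
\]
where $c_0$ does not depend on the cubic graph. The functions $B$, $\nu$ and $U$ are uniformly continuous. For each fixed radius, the balls centered in $\mathcal S$ have $\pi$-measure bounded below. Restricting the integral to small balls around a maximizer of $\mathcal W$ therefore gives
\begin{equation}\label{equ:Laplace}
\big|T^{-1}(\log Z-c_0n_0)-\max\mathcal W\big|\le\delta_Tn_0,
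\end{equation}
where $\delta_T\to0$ as $T\to\infty$, uniformly over cubic graphs.

\emph{Step 4: reading off the cut.} Fix $\xi\in(0,1)$. Drop the $O(\tau^2)$ terms from $U$, which changes $\mathcal W$ by $O(\tau^2n_0)$. By compactness, for small $\tau$ we have $B(m)\le-8\tau$ whenever $|\nu(m)-\bar\nu|\ge\sigma+\xi$. Changing the phase of one vertex changes the edge terms by at most $8\tau$. So any such phase can be replaced by a point of $\mathcal S^*$ without loss, and we may assume that $|\nu(m^v)-\bar\nu|\le\sigma+\xi$ for all $v$.

The edge sum is multilinear in the numbers $\nu(m^v)-\bar\nu$. Its maximum over this box is therefore $\frac\tau3(\sigma+\xi)^2(2\mathrm{MC}-\frac32n_0)$. Conversely, phases in $\mathcal S^*$ realize every choice of the values $\pm\sigma$ with $B=0$. Hence
\begin{equation}\label{equ:Cut}
\max\mathcal W=\frac{\tau\sigma^2}{3}\Big(2\mathrm{MC}-\frac32n_0\Big)+O\big(\tau(\xi+\tau)n_0\big).
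\end{equation}
Choose $\xi$ small, then $\ell$ large, then $T$ large. By (\ref{equ:Laplace}) and (\ref{equ:Cut}), an explicit affine function of $\log Z$ and $n_0$ is within $\epsilon_1n_0/2$ of $\mathrm{MC}$. The gadget and the link are now fixed, so $n=O(n_0)$. For small enough $\epsilon$, an error of $2\epsilon n$ in $\log Z$ changes the estimate by at most $\epsilon_1n_0/2$. This allows for the error of the approximation and for rounding the fields to nearby rationals.
\end{proof}

By Lemma~\ref{lem:PSpin}, the threshold is explicit for the triangle interactions studied in \cite{chenvasal}. The function $e^{Jx_1x_2x_3}$ with $J>0$ is not attractive, as one sees by pinning $x_3=-1$. So Theorems~\ref{thm:Landscape}--\ref{thm:Above} give the following.

\begin{corollary}
Consider the Hamiltonian $E(X)=-\sum_ih_iX_i-J\sum_{(i,j,k)}X_iX_jX_k$, with $J>0$, bounded fields of either sign, and each spin in at most $\Delta$ triangles.
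\begin{enumerate}
\item[(a)] If $(\Delta-1)\tanh J<1$, then generalized BP has a unique fixed point, which is the global Bethe optimum. At large enough girth, its error per spin is exponentially small in the girth, and $Z$ has an FPRAS.
\item[(b)] If $(\Delta-1)\tanh J>1$, then for a suitable bound on the fields, approximating $\log Z$ within a small constant times $n$ is NP-hard under every fixed lower bound on the girth.
\end{enumerate}
\end{corollary}

\end{document}
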